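# On the Cost of Asymmetry in Plug-and-Play Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) regularization defines a reconstruction through a fixed-point equation that couples a loss with a denoiser. For a kernel denoiser $W$ such as nonlocal means, Gavaskar, Athalye and Chaudhury showed that this equation becomes a convex program when it is scaled by a matrix $H$ that makes $HW$ symmetric. We determine the cost of solving it under other scalings, including the standard choice $H=I$. For every local kernel denoiser on an $n$-pixel image, the best deterministic algorithm needs $(1/\varepsilon)^p$ evaluations of a smooth convex loss in the worst case. Up to an additive constant and a factor $\log n$, the exponent $p$ is proportional to $\|HW-W^\top H\|_F^2$. For textured images, standard PnP is therefore exponentially hard in $n$, whatever solver is used. We also bound the exponent for arbitrary linear denoisers. As a consequence, a smooth convolutional denoiser is intractable unless its Jacobian is everywhere symmetric or everywhere pseudocontractive. Finally, standard PnP deblurring with nonlocal means and pixel range constraints is PPAD-hard.

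**Index Terms:** image reconstruction, plug-and-play regularization, kernel denoiser, fixed point, oracle complexity.

## I. Introduction

Many imaging problems ask for an image $x\in\mathbb R^n$ that explains a set of measurements. The fit is measured by a convex loss $f$. Since the measurements rarely determine $x$, the loss is paired with a regularizer $g$. When $g$ is convex, proximal algorithms minimize $f+g$ to accuracy $\varepsilon$ in a number of iterations that is polynomial in $1/\varepsilon$.

### A. Plug-and-Play Regularization

PnP methods [2], [3] run such an algorithm with a denoiser $\mathcal D$ in place of the proximal map of $g$. We absorb the step size into $f$. The fixed points of both PnP-FISTA and PnP-ADMM are then described by

$$x=\mathcal D(y),\qquad y=x-H^{-1}\nabla f(x). \tag{1}$$

Standard PnP has $H=I$. The *scaled* algorithms of [1] allow any positive definite $H$. It is proved in [1] that a kernel denoiser $W=D^{-1}K$ is the proximal map of a convex function in the inner product defined by $D$. With $H=D$, equation (1) is thus the optimality condition of a convex program.

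### B. Motivation

An example in [1] shows that PnP-ADMM with $H=I$ can diverge. This rules out one algorithm, but the equation might still be easy to solve. Indeed, the consensus equilibrium framework [5] takes the fixed-point equation as the definition of the reconstruction, and applies other solvers, such as Newton's method, when ADMM fails. This raises two questions.

1. Is the scaling necessary, or can a better algorithm solve the unscaled equation efficiently?
2. Which property of a given denoiser determines the cost of solving (1)?

### C. Contributions

Let $Q(\varepsilon)$ be the number of evaluations of $(f,\nabla f)$ that the best algorithm needs to solve (1) to accuracy $\varepsilon$, for all smooth convex losses. The denoiser is fixed and completely known.

1. Our main result is Theorem 5.1. Put $\mathsf a=\|HW-W^\top H\|_F^2$. For every local kernel denoiser and diagonal scaling with $\mathsf a\ge C$, and all $\varepsilon<cn^{-6}$,
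$$\Big(\frac{c}{n^6\varepsilon}\Big)^{c\,\mathsf a}\le Q(\varepsilon)\le\Big(\frac C\varepsilon\Big)^{4+C\,\mathsf a\log n}.$$
The constants do not depend on $n$, and no genericity is assumed.
2. For an arbitrary linear denoiser, Theorem 4.1 bounds the exponent using the number of expanding directions and the rank of the skew part.
3. The lower bound extends to individual nonlinear denoisers (Theorem 6.1). For smooth convolutional denoisers, a polynomial guarantee for all smooth convex losses requires a symmetric Jacobian or pseudocontractivity (Corollary 6.2).
4. Hardness persists for an ordinary loss: least-squares deblurring with pixel values in $[0,1]$ (Theorem 6.3).

### D. Organization

Section II defines the cost and reviews earlier work. Section III describes the denoisers and puts (1) in a normal form. General linear denoisers are treated in Section IV and kernel denoisers in Section V. Section VI contains the two extensions, and Section VII concludes. Two proofs are given in the Appendix.

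### E. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For positive definite $H$, we put $\langle x,y\rangle_H=x^\top Hy$, and $\|\cdot\|_H$ denotes the associated vector and operator norms. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Background

### A. Equilibria and Their Cost

A differentiable $f$ is *$L$-smooth with respect to $H$* if $H^{-1}\nabla f$ is $L$-Lipschitz in $\|\cdot\|_H$. We fix $L\in(0,1]$. The hypothesis used in [1] for scaled PnP-FISTA corresponds to $L=1$, and shorter steps correspond to $L<1$.

**Definition 2.1.** The residual of (1) is
$$R_f(y)=y-\mathcal D(y)+H^{-1}\nabla f(\mathcal D(y)).$$
We call $y$ an *equilibrium* if $R_f(y)=0$, and an *$\varepsilon$-equilibrium* if $\|R_f(y)\|_H\le\varepsilon$.

**Definition 2.2.** Fix a reference image $y_0$, taken to be $0$ for linear denoisers. Consider the convex losses that are $L$-smooth with respect to $H$ and have an equilibrium with $\|y-y_0\|_H\le1$. The *cost* $Q(\varepsilon)$ is the least number of evaluations of $(f,\nabla f)$ with which a deterministic algorithm can find an $\varepsilon$-equilibrium for every such loss.

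Denoiser calls and all other computations are free. The model includes momentum, damping, Anderson acceleration and quasi-Newton methods. It also includes ADMM when the proximal map of $f$ is computed by gradient steps.

### B. Prior Work on PnP Regularization

Convex objectives were identified for symmetric linear denoisers in [3], [4], and for kernel denoisers under scaling in [1], [6]. Unscaled iterations with kernel denoisers are studied for quadratic losses in [7]–[10]. These papers analyze the stability of particular iterations.

For nonlinear denoisers, most guarantees assume either a gradient structure [11], [12] or some form of nonexpansiveness or pseudocontractivity [13]–[15]. Other results restrict the condition number of the loss [16]. Reehorst and Schniter [17] showed that a nonsymmetric Jacobian rules out a regularizer whose gradient is the denoising residual. We know of no published lower bound that holds for one given denoiser and all algorithms.

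Several ideas below have precedents. The lower bound for Brouwer fixed points [18] was transferred to min-max optimization in [21]. Our embedding resembles the realization of vector fields in non-variational parabolic equations [22]. Enumeration over a negative eigenspace comes from indefinite quadratic programming [23]. The eigenvalue counts in Section V adapt the annulus method of [19] and the classical Birman–Schwinger argument.

### C. Three Known Results

The first result is due to Hirsch, Papadimitriou and Vavasis.

**Theorem 2.3 ([18]).** There is an absolute constant $c_0>0$ with the following property. Let $d\ge3$ and $0<\eta\le c_0$. Consider the maps $F:[0,1]^d\to[0,1]^d$ for which $F-\mathrm{id}$ is 1-Lipschitz in $\|\cdot\|_\infty$. A deterministic algorithm that finds $z$ with $\|F(z)-z\|_\infty\le\eta$ for every such $F$ needs at least $(c_0/\eta)^{d-2}$ evaluations of $F$ in the worst case.

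The second is due to Grigor'yan, Netrusov and Yau.

**Theorem 2.4 ([19, Th. 1.1]).** There is an absolute constant $c_1>0$ with the following property. For every finite nonatomic Borel measure $\mu$ on $\mathbb R^2$ and every integer $d\ge1$, there are $d$ annuli $\{a_l\le\|z-z_l\|<b_l\}$, with $0\le a_l<b_l<\infty$, each of measure at least $c_1\mu(\mathbb R^2)/d$, whose doubles $\{a_l/2\le\|z-z_l\|<2b_l\}$ are disjoint.

The third concerns the problem Pure-Circuit. Each variable is the output of exactly one gate, and must be assigned a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 2.5 ([20]).** Pure-Circuit is PPAD-complete.

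PPAD is the complexity class for which computing a Nash equilibrium is complete.

## III. Linear Denoisers in PnP Algorithms

### A. Kernel Denoisers

A kernel denoiser is $W=D^{-1}K$, where $D$ is the diagonal matrix of row sums of $K$. We index pixels by $\{1,\dots,N\}^2$, with $n=N^2\ge4$.

**Assumption 3.1.** The matrix $K$ is symmetric positive semidefinite, with $K_{ii}=1$ and $0\le K_{ij}\le1$. There is $r\ge1$ such that $K_{ij}=0$ whenever $\|i-j\|>r$. The scaling $H$ is diagonal, with entries in $[1,\tau]$.

**Assumption 3.2.** $K_{ij}\ge\kappa>0$ whenever $\|i-j\|=1$.

Nonlocal means (NLM) with a hat window and a bounded guide image, as used in [1], [3], satisfies both assumptions. Both $H=I$ and $H=D$ are allowed. Assumption 3.2 is needed only for the upper bound.

Put $\lambda_i=H_{ii}/D_{ii}$ and $Z=HW-W^\top H$. The *asymmetry* is

$$\mathsf a=\|Z\|_F^2=\sum_{i,j}K_{ij}^2(\lambda_i-\lambda_j)^2. \tag{2}$$

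Under Assumption 3.2, it vanishes exactly when $H$ is a multiple of $D$.

### B. A Normal Form

Let $W$ be any matrix and $H$ any positive definite matrix. Define
$$B=W+L^{-1}(I-W),\qquad G=H^{1/2}WB^{-1}H^{-1/2}.$$
We assume that $B$ is invertible. This holds if $L=1$, where $B=I$, and also if the eigenvalues of $W$ lie in $[0,1]$. Put
$$\gamma=\max\{1,\|G\|,\|B\|_H,\|B^{-1}\|_H\}.$$

To a loss $f$ we associate $\psi(x)=\frac12\|x\|^2-L^{-1}f(H^{-1/2}x)$. Then $f$ is convex and $L$-smooth with respect to $H$ if and only if $\psi$ is convex and 1-smooth. Substitution gives

$$H^{1/2}R_f(y)=L\big(u-\nabla\psi(Gu)\big),\qquad u=H^{1/2}By. \tag{3}$$

Thus we must solve $u=\nabla\psi(Gu)$, with $G$ known and $\psi$ unknown.

## IV. Which Linear Denoisers Are Tractable?

Let $\Sigma=\frac12(G+G^\top)-I$ and $\Omega=G-G^\top$. Let $\nu$ be the number of positive eigenvalues of $\Sigma$, and let $s=\operatorname{rank}\Omega$.

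**Theorem 4.1.**

(i) For $0<\varepsilon\le1$, we have $Q(\varepsilon)\le(C\gamma^3/\varepsilon)^{\nu+3}$, where $C$ is an absolute constant.

(ii) Suppose $d=\lceil\min(\nu,s)/2\rceil\ge3$. Then there is $\varepsilon_0>0$ such that $Q(\varepsilon)\ge(\varepsilon_0/\varepsilon)^{d-2}$ for all $\varepsilon<\varepsilon_0$.

Part (i) is proved in Appendix A. We prove (ii) here, in a quantitative form that is needed for kernel denoisers.

### A. Hiding a Fixed-Point Problem in a Convex Loss

**Definition 4.2.** Let $0<\alpha\le1$. A *$(d,\alpha)$-frame* is a matrix $U\in\mathbb R^{n\times d}$ with orthonormal columns such that:

- $M=U^\top GU$ is diagonal, with entries at least $1+\alpha$;
- $\|\Omega Ut\|\ge\alpha\|t\|$ for all $t\in\mathbb R^d$.

The first condition lets the curvature of a convex loss cancel the expansion of the denoiser along $U$. The second lets the derivatives of the loss *across* these directions act as forces *along* them. Such derivatives need not form a gradient field, so they can encode an arbitrary map.

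We write $[t]$ for the projection of $t$ onto $[0,m]^d$.

**Lemma 4.3.** Let $U$ be a $(d,\alpha)$-frame, let $m\ge1$ be an integer, and let $F$ be as in Theorem 2.3. There is a convex 1-smooth function $\psi$ with the following properties.

(a) $\|\nabla\psi\|\le2m\sqrt d$ everywhere.

(b) At any point, $\psi$ and $\nabla\psi$ can be computed from $2^d$ values of $F$.

(c) Let $e_0=c\,\alpha^3/(\gamma^5d^2)$, for a suitable absolute constant $c$. If $\|u-\nabla\psi(Gu)\|\le e_0$, then $z=[U^\top Gu]/m$ satisfies $\|F(z)-z\|_\infty\le2/m$.

*Proof.* **Step 1: a smooth vector field.** For $p\in\{0,\dots,m\}^d$, let $\xi(p)$ be the vector $mF(p/m)-p$ with its entries clipped to $[-3,3]$.

Take a smooth partition of unity $\phi_0,\dots,\phi_m$ on $\mathbb R$ whose first two derivatives are bounded by an absolute constant. We require that $\phi_0=1$ on $(-\infty,0]$, that $\phi_m=1$ on $[m,\infty)$, and that $\phi_j(t)=0$ for $t\in[0,m]$ with $|t-j|\ge1$. Put
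$$v(t)=c_2\sum_p\xi(p)\prod_{i=1}^d\phi_{p_i}(t_i).$$
The absolute constant $c_2\le1$ is chosen so that each $v_i$, and each of its first and second partial derivatives, is bounded by 1.

We have $v(t)=v([t])$. Since $F$ maps the cube to itself,

$$v_i(t)\,(t_i-[t]_i)\le0\quad\text{for all }i. \tag{4}$$

At most $2^d$ grid points contribute to $v$ and its Jacobian $v'$ at $t$. They lie within sup-distance 1 of $[t]$. With $z=[t]/m$, the vector $v(t)/c_2$ is therefore within sup-distance 1 of the clipped vector $m(F(z)-z)$. Hence

$$\|v(t)\|\le c_2\ \Longrightarrow\ \|F(z)-z\|_\infty\le2/m. \tag{5}$$

**Step 2: transverse directions.** Put
$$V_0=-\Omega U\big((\Omega U)^\top\Omega U\big)^{-1},\qquad V=V_0-UM^{-1}U^\top G^\top V_0.$$
We have $U^\top\Omega U=0$ and $U^\top\Omega V_0=I$. It follows that

$$V^\top GU=0,\qquad U^\top GV=I,\qquad\|V\|\le\beta:=2\gamma/\alpha. \tag{6}$$

**Step 3: the potential.** Let $h$ and $k$ be functions on $\mathbb R$ whose derivatives are the projections onto $[0,m]$ and $[-3,3]$, respectively. Fix a $C^2$ function $\sigma$ that equals the identity on $[-1,1]$, has $\sigma'=0$ outside $[-3,3]$, and satisfies $|\sigma|\le2$ and $|\sigma'|,|\sigma''|\le1$. Set
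$$\theta=\frac{\alpha}{16\gamma\beta^2},\qquad\delta=\frac{\theta}{3\gamma d^2}.$$
Define $\psi(x)=\Psi(U^\top x,V^\top x)$, where
$$\Psi(t,w)=\sum_i\frac{h(t_i)}{M_{ii}}+\theta\sum_ik(w_i)+\delta\sum_i\sigma(w_i)v_i(t).$$

The gradient of $\Psi$ is Lipschitz. The Hessian of the last term has norm at most $3d^2\delta\le\theta$. Its row for $t_i$ vanishes when $t_i\notin[0,m]$, and its row for $w_i$ vanishes when $|w_i|>3$. On the remaining coordinates, the first two terms have Hessian at least $\theta I$ almost everywhere. Thus $\Psi$ is convex.

Also, $\nabla^2\Psi\preceq\operatorname{diag}(M^{-1}+\theta I,\,2\theta I)$ almost everywhere. The smoothness constant of $\psi$ is therefore at most $(1+\alpha)^{-1}+3\theta\beta^2<1$.

We have $\nabla\psi=Ug_1+Vg_2$, where
$$g_1=M^{-1}[t]+\delta\,v'(t)^\top\sigma(w),\qquad g_2=\theta k'(w)+\delta\,\sigma'(w)\odot v(t).$$
Here scalar functions and the product $\odot$ act entrywise. Since $\|v'\|\le d$ and $\|v\|\le\sqrt d$, property (a) follows. Property (b) follows from Step 1.

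**Step 4: decoding.** Let $e=u-\nabla\psi(Gu)$, $t=U^\top Gu$ and $w=V^\top Gu$. Apply $U^\top G$ and $V^\top G$ to the identity $u=Ug_1+Vg_2+e$. By (6),

$$t-[t]=g_2+\delta Mv'(t)^\top\sigma(w)+U^\top Ge, \tag{7}$$

$$w=V^\top GVg_2+V^\top Ge. \tag{8}$$

We have $\|g_2\|\le\theta\|w\|+\delta\|v(t)\|$ and $\gamma\beta^2\theta\le1/16$. Hence (8) gives

$$\|w\|\le2\gamma\beta^2\big(\delta\|v(t)\|+\|e\|\big). \tag{9}$$

Suppose $\|e\|\le e_0:=c_2\delta/(2\gamma)$, which has the form stated in (c). Then (9) gives $\|w\|\le1$. Thus $\sigma(w)=w$ and $g_2=\theta w+\delta v(t)$. By (4), (7) and (9),
$$\begin{aligned}\delta\|v(t)\|&\le\|\delta v(t)-(t-[t])\|\\&\le2\theta\|w\|+\gamma\|e\|\\&\le\tfrac14\big(\delta\|v(t)\|+\|e\|\big)+\gamma\|e\|.\end{aligned}$$
It follows that $\|v(t)\|\le2\gamma\|e\|/\delta\le c_2$. Now (5) proves (c). ∎

**Corollary 4.4.** If a $(d,\alpha)$-frame exists and $d\ge3$, then
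$$Q(\varepsilon)\ge(\varepsilon_0/\varepsilon)^{d-2}\quad\text{for all }\varepsilon<\varepsilon_0:=\frac{cL\alpha^3}{\gamma^6d^3},$$
where $c$ is an absolute constant.

*Proof.* Take $m=\lfloor Le_0/(2\gamma\sqrt d\,\varepsilon)\rfloor$ and $\rho=1/(2\gamma m\sqrt d)$. If $c$ is small enough, then $m\ge2/c_0$. Given $F$, consider the loss associated with the convex 1-smooth function $\rho^2\psi(\cdot/\rho)$.

By (a) and Brouwer's theorem, this loss has an equilibrium with $\|u\|\le1/\gamma$, and hence with $\|y\|_H\le1$. By (3), any $\varepsilon$-equilibrium gives a point $u/\rho$ to which (c) applies. By (b) and Theorem 2.3,
$$2^dQ(\varepsilon)\ge(c_0m/2)^{d-2}.$$
Since $d\le3(d-2)$, we obtain $Q(\varepsilon)\ge(c_0m/16)^{d-2}$. ∎

### B. Proof of Theorem 4.1(ii)

We construct subspaces $X_j$ of dimension $j$ on which $\Sigma$ is positive definite, the form $x^\top\Omega x'$ vanishes, and the map $\Omega$ is injective. Start with $X_0=\{0\}$. Suppose that $X_j$ is given and $2j<\min(\nu,s)$. Let $Y=(\Omega X_j)^\perp$.

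The positive eigenspace of $\Sigma$ contains a nonzero vector orthogonal to both $\Omega X_j$ and $\Sigma X_j$. Hence the set of $z\in Y\setminus X_j$ for which $\Sigma$ is positive definite on $X_j+\mathbb Rz$ is nonempty. It is also open in $Y$.

On the other hand, $\dim\Omega Y\ge s-j>j$. Thus $\{z\in Y:\Omega z\in\Omega X_j\}$ is a proper subspace of $Y$. Choose $z$ in the open set and outside this subspace, and put $X_{j+1}=X_j+\mathbb Rz$.

The process reaches $j=d$. The compression of $G$ to $X_d$ is symmetric, and an orthonormal basis of its eigenvectors is a $(d,\alpha)$-frame for some $\alpha>0$. Corollary 4.4 completes the proof. ∎

## V. The Cost of Kernel Denoisers

All eigenvalues of a kernel denoiser lie in $[0,1]$. Nevertheless, every fixed amount of asymmetry produces a new expanding direction, however the asymmetry is distributed over the image.

**Theorem 5.1.** Let Assumption 3.1 hold.

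(i) There are $c,C>0$, depending only on $r,\tau,L$, such that if $\mathsf a\ge C$ and $\varepsilon<cn^{-6}$, then
$$Q(\varepsilon)\ge\Big(\frac{c}{n^6\varepsilon}\Big)^{c\,\mathsf a}.$$

(ii) If Assumption 3.2 also holds, there is $C$, depending only on $r,\tau,L,\kappa$, such that for $0<\varepsilon\le1$,
$$Q(\varepsilon)\le\Big(\frac C\varepsilon\Big)^{4+C\,\mathsf a\log n}.$$

*Proof.* The numbers $D_{ii}$ and $\lambda_i$ are bounded above and below by positive constants. The matrix $W$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$, with spectrum in $[0,1]$. Hence $\gamma\le C$.

Let $P=H^{1/2}B$. Then $P^\top GP=B^\top HW$, and consequently

$$P^\top\Omega P=L^{-1}Z,\qquad(Py)^\top\Sigma\,(Py)=-L^{-1}q(y), \tag{10}$$

where

$$q(y)=\frac12\sum_{i,j}K_{ij}(\lambda_iy_i-\lambda_jy_j)(y_i-y_j)+(L^{-1}-1)\|(I-W)y\|_H^2. \tag{11}$$

In particular, $\nu$ is the largest dimension of a subspace on which $q$ is negative definite.

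**Part (i), Step 1: test vectors.** Let $\mu_i=\sum_jZ_{ij}^2$. Then $\mu_i\le C$ and $\sum_i\mu_i=\mathsf a$.

Given $\chi\in[0,1]^n$ and $\vartheta\in(0,\frac12]$, put $y_i=\chi_i\lambda_i^{-\vartheta}$. For a pair $i,j$, write $a=\chi_i-\chi_j$ and $b=\chi_i(\lambda_i-\lambda_j)$. The mean value theorem gives
$$y_i-y_j=p_1a-\vartheta p_2b,\qquad\lambda_iy_i-\lambda_jy_j=p_3a+p_4b,$$
with $p_1,\dots,p_4\in[c,C]$ uniformly in $\vartheta$. By Young's inequality, the product of these two expressions is at most $Ca^2/\vartheta-c\vartheta b^2$.

By Jensen's inequality, $\|(I-W)y\|_H^2\le\tau\sum K_{ij}(y_i-y_j)^2$. Moreover, $(y_i-y_j)^2\le C(a^2+\vartheta^2b^2)$. Fix $\vartheta$ so small that the negative term in $b^2$ dominates. Since $K_{ij}\ge K_{ij}^2$, we obtain

$$q(y)\le C\sum_{i,j}K_{ij}(\chi_i-\chi_j)^2-c\sum_i\mu_i\chi_i^2. \tag{12}$$

**Step 2: disjoint cutoffs.** Spread the mass $\mu_i$ uniformly over the unit square centered at pixel $i$. Let $T$ be a large constant, and apply Theorem 2.4 with $d=\lfloor c_1\mathsf a/T\rfloor$. Each annulus has mass at least $T$.

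Increase each inner radius $a_l$, if necessary, to $100r$. The density is bounded, so for large $T$ this removes mass at most $T/2$. The doubled annuli remain disjoint.

Let $\chi^l$ be the radial function about $z_l$ that equals 1 at radii in $[0.9a_l,1.1b_l]$, vanishes outside $[0.8a_l,1.2b_l]$, and is linear on the two remaining intervals. The supports of these functions are at least $30r$ apart, and
$$\sum_i\mu_i(\chi_i^l)^2\ge T/2.$$
The inner ramp affects $O(a_l^2)$ pairs with $K_{ij}\ne0$, and each has $(\chi^l_i-\chi^l_j)^2=O(a_l^{-2})$. The same holds for the outer ramp, with $b_l$ in place of $a_l$. Thus the first term of (12) is bounded independently of $T$. For large $T$, the corresponding vectors $y^l$ satisfy $q(y^l)\le-2$.

**Step 3: the frame.** Some pixel $i$ in the support of $\chi^l$ has $\mu_i\ge1/n$. That is, column $i$ of $Z$ has norm at least $n^{-1/2}$. Change entry $i$ of $y^l$ by $\pm\zeta$, where $\zeta$ is a small constant. For at least one choice of sign, the new vector satisfies $\|Zy^l\|\ge\zeta n^{-1/2}$.

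The matrix of $q$ has bounded absolute row sums, and $y^l$ has bounded entries. Hence $q(y^l)$ changes by at most $C\zeta$, and we still have $q(y^l)\le-1$.

Let $U$ have columns $Py^l/\|Py^l\|$. The vectors $By^l$, $Wy^l$ and $Zy^l$ are supported within distance $r$ of the support of $\chi^l$. Therefore $U$ has orthonormal columns, $U^\top GU$ is diagonal, and the vectors $Zy^l$ are mutually orthogonal.

Since $\|P\|\le C$ and $\|Py^l\|^2\le Cn$, equation (10) gives
$$(U^\top GU)_{ll}\ge1+c/n,\qquad\|\Omega Ut\|\ge(c/n)\|t\|.$$
Thus $U$ is a $(d,c/n)$-frame. We have $d\le n$. When $\mathsf a\ge C$, we also have $d\ge3$ and $d-2\ge c\,\mathsf a$. Corollary 4.4 now proves (i).

**Part (ii).** Drop the last term of (11), and substitute $y_i=\chi_i/\sqrt{\lambda_i}$ for an arbitrary $\chi\in\mathbb R^n$. This gives
$$q(y)\ge\frac12\sum_{i,j}K_{ij}\big[(\chi_i-\chi_j)^2-\omega_{ij}\chi_i\chi_j\big],\qquad\omega_{ij}=\frac{(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2}{\sqrt{\lambda_i\lambda_j}}.$$
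Let $\Delta$ be the Laplacian of the $N\times N$ grid graph. Let $\Gamma$ be diagonal, with $\Gamma_{ii}=\frac12\sum_jK_{ij}\omega_{ij}$. Then
$$q(y)\ge\chi^\top(\kappa\Delta-\Gamma)\chi.$$
Joining each pair at distance at most $r$ by a shortest grid path, and using Assumption 3.2, we get
$$\operatorname{tr}\Gamma\le C\sum_{\|i-j\|=1}(\lambda_i-\lambda_j)^2\le C\,\mathsf a.$$

Let $\Delta^+$ denote the pseudoinverse. On the orthogonal complement of the constants, the number of negative directions of $\kappa\Delta-\Gamma$ equals the number of eigenvalues of $(\Delta^+)^{1/2}\Gamma(\Delta^+)^{1/2}$ that exceed $\kappa$. This number is at most $\kappa^{-1}\operatorname{tr}(\Gamma\Delta^+)$.

The orthonormal cosine eigenvectors of $\Delta$, indexed by $0\le j,k<N$, have entries bounded by $2/N$. Their eigenvalues are at least $4(j^2+k^2)/N^2$. Hence
$$\Delta^+_{ii}\le\sum_{(j,k)\ne(0,0)}\frac1{j^2+k^2}\le C\log n.$$
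It follows that $\nu\le1+C\,\mathsf a\log n$. Theorem 4.1(i) completes the proof. ∎

**Corollary 5.2.** Consider kernel denoisers and scalings on images of growing size that satisfy Assumption 3.1 with fixed $r,\tau,L$. The cost can be polynomial in $n$ and $1/\varepsilon$ only if $\mathsf a$ remains bounded. If $\mathsf a\ge c'n$ for a fixed $c'>0$, then $Q(n^{-7})\ge2^{cn}$ for all large $n$.

*Proof.* Apply Theorem 5.1(i) with $\varepsilon=n^{-7}$. ∎

**Remark 5.3.** For standard PnP, $\mathsf a=\sum K_{ij}^2(D_{ii}^{-1}-D_{jj}^{-1})^2$. Under Assumption 3.2, this is of order $n$ whenever a fixed fraction of adjacent pixels have row sums that differ by a fixed amount. An example is NLM guided by any periodic texture whose interior row sums are not constant. In that case the scaling of [1] turns an exponentially hard problem into a convex one. Shortening the step by a fixed factor changes only the constants. ◆

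## VI. Extensions

### A. Nonlinear Denoisers

In this subsection, $H=I$ and $L=1$.

**Theorem 6.1.** Let $\mathcal D:\mathbb R^n\to\mathbb R^n$ be continuous, and suppose that
$$\mathcal D(y_0+u)=\mathcal D(y_0)+Ju+O(\|u\|^2)\quad\text{as }u\to0.$$
Define $\nu$ and $s$ from $G=J$, and suppose $d=\lceil\min(\nu,s)/2\rceil\ge3$. Then there is $c>0$ such that $Q(\varepsilon)\ge(c/\varepsilon)^{(d-2)/2}$ for all small $\varepsilon$.

*Proof.* Take a frame from Section IV-B, and take $\psi$ and $e_0$ from Lemma 4.3. With $\rho=2\varepsilon/e_0$, let
$$f(x)=\tfrac12\|x-y_0\|^2-\rho^2\psi\big((x-\mathcal D(y_0))/\rho\big).$$
This loss is convex and 1-smooth. Its residual is
$$R_f(y)=y-y_0-\rho\nabla\psi\big((\mathcal D(y)-\mathcal D(y_0))/\rho\big).$$

Choose $m=\lfloor c'\varepsilon^{-1/2}\rfloor$. By Lemma 4.3(a) and Brouwer's theorem, an equilibrium exists within distance $2\rho m\sqrt d=O(\sqrt\varepsilon)$ of $y_0$.

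Every $\varepsilon$-equilibrium has the form $y_0+\rho u$ with $\|u\|\le3m\sqrt d$. Since $\nabla\psi$ is 1-Lipschitz,
$$\|u-\nabla\psi(Ju)\|\le e_0/2+C\rho m^2d.$$
The right side is at most $e_0$ if $c'$ is small. Thus Lemma 4.3(c) applies. As in Corollary 4.4, we obtain $Q(\varepsilon)\ge(c_0m/16)^{d-2}$. ∎

Call a denoiser *smooth and convolutional* if each output pixel is one fixed $C^2$ function of a window of fixed size around that pixel. Examples are stride-one convolutional networks with smooth activations, and windowed NLM with input-dependent weights. Such a rule acts on periodic $N\times N$ images and on images $y$ defined on $\mathbb Z^2$. Let $J(y)$ denote its Jacobian on $\mathbb Z^2$.

**Corollary 6.2.** Every smooth convolutional denoiser has at least one of the following properties.

(i) $J(y)$ is symmetric for every $y$.

(ii) $z^\top J(y)z\le\|z\|^2$ for every $y$ and every finitely supported $z$. That is, the denoiser is pseudocontractive.

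(iii) There is $c>0$ such that, for every large $N$ and some reference image $y_0$, we have $Q(\varepsilon)\ge\varepsilon^{-cn}$ for all sufficiently small $\varepsilon$.

*Proof.* Suppose that (i) and (ii) fail. Each failure is witnessed by a finite piece of an image. Form $y_0$ from at least $c'n$ copies of each piece, placed far enough apart that the Jacobian does not couple them. The compression of the Jacobian to the witnessing pixels is then block diagonal, so $\nu,s\ge c'n$. Theorem 6.1 gives (iii). ∎

### B. Image Deblurring

The losses above were built for the purpose. We now use least squares with a range constraint:

$$f(x)=\frac{81\lambda}{2}\|Ax-b\|^2+i_{[0,1]^n}(x). \tag{13}$$

Here $A$ is the periodic $9\times9$ box blur, $\lambda>0$, and $i$ denotes the convex indicator function. For this nonsmooth loss, (1) reads $x=Wy$ and $H(x-y)\in\partial f(x)$.

The denoiser is linear NLM over the whole image, with $K_{ij}=2^{-\|P_i-P_j\|^2}$. Here $P_i$ is the $7\times7$ patch around pixel $i$ of an integer-valued guide image, whose values are polynomially bounded in $n$. The input consists of the guide and rational $b$ and $\lambda$.

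With $H=D$, the results of [1] reduce the problem to a convex quadratic program, which is solvable in polynomial time.

**Theorem 6.3.** With $H=I$, an equilibrium always exists, and computing one is PPAD-hard.

*Proof.* See Appendix B. ∎

## VII. Conclusion

For local kernel denoisers, the exponent in the cost of computing a PnP reconstruction is determined, up to a logarithm, by $\|HW-W^\top H\|_F^2$. An efficient solver for all smooth convex losses can therefore exist only if the scaling nearly symmetrizes the denoiser. The same obstruction applies to every smooth convolutional denoiser that is neither a gradient map nor pseudocontractive.

These are worst-case results, and the constants have not been optimized. They are consistent with the convergence observed for unconstrained least squares, where (1) is a linear system. It remains open whether the logarithm in Theorem 5.1 is needed, and what the exponent in Theorem 4.1 is when $0<s\ll\nu$.

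## Appendix

### A. Proof of Theorem 4.1(i)

By Moreau's theorem (see [1, Sec. II-D]), $\nabla\psi$ is the proximal map of a closed proper convex function $\varphi$. Let $\Pi$ be the orthogonal projector onto the positive eigenspace of $\Sigma$, and put $E=I-G+\gamma\Pi$. Then $z^\top Ez\ge\|\Pi z\|^2$ for all $z$. By (3), there is $u^\star$ with $\|u^\star\|\le\gamma$ and
$$0\in\partial\varphi(u^\star)+Eu^\star-\gamma\Pi u^\star.$$

Let $\eta=\varepsilon/(8\gamma^2)$ and $E_\eta=E+\eta^2I$. Take an $\eta$-net of the ball of radius $\gamma$ in the range of $\Pi$, with at most $(3\gamma/\eta)^\nu$ points. For each net point $p$, the strongly monotone inclusion

$$0\in\partial\varphi(u)+E_\eta u-\gamma p \tag{14}$$

has a unique solution $u_p$.

Some net point satisfies $\|p-\Pi u^\star\|\le\eta$. For this point, put $z=u_p-u^\star$. Monotonicity of $\partial\varphi$ gives
$$\|\Pi z\|^2+\eta^2\|z\|^2\le\gamma\eta\big(\|\Pi z\|+\eta\|z\|\big).$$
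Hence $\|\Pi z\|\le2\gamma\eta$ and $\|z\|\le2\gamma$. Inclusion (14) is equivalent to
$$u_p=\nabla\psi\big(Gu_p-\gamma(\Pi u_p-p)-\eta^2u_p\big).$$
It follows that $\|u_p-\nabla\psi(Gu_p)\|\le6\gamma^2\eta$. By (3), every point within distance $\eta$ of $u_p$ yields an $\varepsilon$-equilibrium.

To approximate $u_p$, start at $w=0$ and run the Peaceman–Rachford iteration
$$w\leftarrow(I+E_\eta)^{-1}\big[(I-E_\eta)(2\nabla\psi(w)-w)+2\gamma p\big].$$
Each step uses one gradient evaluation. The map $2\nabla\psi-\mathrm{id}$ is nonexpansive. Since $z^\top E_\eta z\ge\eta^2\|z\|^2$ for all $z$ and $\|I+E_\eta\|\le5\gamma$,
$$\|(I+E_\eta)^{-1}(I-E_\eta)\|^2\le1-\frac{4\eta^2}{25\gamma^2}.$$
The iteration is therefore a contraction. Its fixed point is $w_p=u_p-E_\eta u_p+\gamma p$, and $\nabla\psi(w_p)=u_p$.

For the net point chosen above, $\|w_p\|\le16\gamma^2$. Thus $C(\gamma/\eta)^3$ steps bring $\nabla\psi(w)$ within $\eta$ of $u_p$. Run this many steps for every net point, test each residual with one more evaluation, and return the best result. The total cost is at most $(C\gamma^3/\varepsilon)^{\nu+3}$. ∎

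### B. Proof of Theorem 6.3

Put $S=81A^\top A$ and $\ell=81A^\top b$. An equilibrium satisfies

$$x=Wy,\qquad x-y=\lambda(Sx-\ell)+\zeta, \tag{15}$$

where $\zeta$ lies in the normal cone of $[0,1]^n$ at $x$.

**Existence.** By [1], there is a convex quadratic $\Phi$ on the range of $W$, equal to $+\infty$ elsewhere, such that $x=Wy$ if and only if $D(y-x)\in\partial\Phi(x)$. Kakutani's theorem gives a point $x$ that minimizes $\Phi(\cdot)+\lambda\langle Sx-\ell,\cdot\rangle_D$ over $[0,1]^n$. The subdifferential sum rule applies, because the constant image $1/2$ lies in the domain of $\Phi$. The normal cone is invariant under $D$, so the optimality condition is (15).

**Gates.** A *unit* has a value $t_k\in[0,1]$, two inputs $l,l'$ that may coincide, and a bias $\beta_k\in\{1.05,\,2.15\}$. Its drive is
$$\pi_k=\beta_k-\tfrac{10}9(t_l+t_{l'}).$$
We read values at most $10^{-3}$ as 0, values at least $1-10^{-3}$ as 1, and all others as $\bot$. We will enforce

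$$\pi_k\le-0.03\ \Rightarrow\ t_k\text{ reads }0,\qquad\pi_k\ge1.03\ \Rightarrow\ t_k\text{ reads }1. \tag{16}$$

A unit with bias 1.05 is then a NOR gate. With equal inputs, it is a NOT gate.

For PURIFY, feed the input $t$ twice to each of two units, with biases 1.05 and 2.15. Both units negate an input that reads 0 or 1. The first reads 0 if $t\ge1/2$, and the second reads 1 if $t\le1/2$. Following each by a NOT gate gives PURIFY. By Theorem 2.5, it suffices to enforce (16) in an arbitrary network of $m$ units.

**Construction.** Let $M=10^6m$. Choose $Mm$ centers on a grid of spacing 20, in a large image of size polynomial in $m$ whose side is not divisible by 3. The blur $A$ is then invertible, so we may choose $\ell$ freely.

Assign $M$ centers to each unit $k$, and call them its *heavy* pixels. Around each of these, assign the pixels at offsets $(\pm4,0)$ to input $l$, and those at $(0,\pm4)$ to input $l'$. These are *light* pixels of $l$ and $l'$. Let $\mathcal C_k$ be the set of all heavy and light pixels of $k$. The remaining pixels form the background.

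The guide equals $kn^3$ at the heavy pixels of $k$. It takes the consecutive values $kn^3+1,kn^3+2,\dots$ at the light pixels of $k$, and equals 0 on the background. Set $\ell=\beta_k$ on $\mathcal C_k$, $\ell=-n^3$ on the background, and $\lambda=n^{-6}$.

The patch of a pixel in $\mathcal C_k$ vanishes except at its center. This has three consequences.

- Every weight between $\mathcal C_k$ and its complement is at most $2^{-n^6/4}$.
- The set $\mathcal C_k$ is connected by weights at least $1/2$.
- A heavy pixel has $D_{ii}\ge M$, while the $j$-th light pixel has $D_{ii}\le M2^{-j^2}+3$. Thus the light pixels carry a fraction at most $13m/M$ of $\sum_{i\in\mathcal C_k}D_{ii}$.

**Analysis.** Let (15) hold. Below, $o(1)$ refers to $n\to\infty$, uniformly over networks. Since $W$ is $D$-self-adjoint with spectrum in $[0,1]$, every constant image $z$ satisfies

$$\langle x-z,\,y-x\rangle_D=\langle Wy,(I-W)y\rangle_D\ge\tfrac12\sum_{i,j}K_{ij}(x_i-x_j)^2. \tag{17}$$

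Take $z=0$. Since $x_i\zeta_i\ge0$ and $Sx\ge0$, the left side is at most
$$\lambda\Big(3n^2-n^3\sum_{i\in\text{background}}x_i\Big).$$
Hence the background values sum to at most $3/n$. By the Cauchy–Schwarz inequality along paths, $x$ varies by at most $\sqrt{6\lambda n^3}=o(1)$ on each $\mathcal C_k$. Let $t_k$ be its value at a heavy pixel of $k$.

Next take $z=1/2$ in (17). Since $(x_i-\frac12)\zeta_i=|\zeta_i|/2$ and $0\le Sx\le81$, we get $\sum_i|\zeta_i|=o(1)$. Thus $\|y\|_\infty\le2$. It follows that

$$\sum_{i\in\mathcal C_k}D_{ii}(y_i-x_i)=\sum_{i\in\mathcal C_k,\ j\notin\mathcal C_k}K_{ij}(y_i-y_j)=o(\lambda). \tag{18}$$

The entry of $S$ at offset $(a,a')$ is $(1-|a|/9)_+(1-|a'|/9)_+$. At every heavy pixel $i$ of $k$, we therefore have
$$(Sx-\ell)_i=t_k-\pi_k+o(1).$$
At light pixels, $|(Sx-\ell)_i|\le84$. By (15) and (18), the $D$-weighted average of $\zeta/\lambda$ over $\mathcal C_k$ is within $0.01$ of $\pi_k-t_k$.

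If $\pi_k\le-0.03$, this average is negative. Then some pixel of $\mathcal C_k$ has $x_i=0$, so $t_k=o(1)$. If $\pi_k\ge1.03$, the average is positive. Then some pixel of $\mathcal C_k$ has $x_i=1$, so $t_k=1-o(1)$. This proves (16). All numbers in the construction have polynomial bit length, so the reduction runs in polynomial time. ∎

## References

[1] R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, "On plug-and-play regularization using linear denoisers," *IEEE Trans. Image Process.*, vol. 30, 2021. arXiv:2105.05177.

[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *Proc. IEEE GlobalSIP*, 2013.

[3] S. Sreehari et al., "Plug-and-play priors for bright field electron tomography and sparse interpolation," *IEEE Trans. Comput. Imaging*, vol. 2, 2016.

[4] A. M. Teodoro, J. M. Bioucas-Dias, and M. A. T. Figueiredo, "A convergent image fusion algorithm using scene-adapted Gaussian-mixture-based denoising," *IEEE Trans. Image Process.*, vol. 28, 2019.

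[5] G. T. Buzzard, S. H. Chan, S. Sreehari, and C. A. Bouman, "Plug-and-play unplugged: Optimization-free reconstruction using consensus equilibrium," *SIAM J. Imaging Sci.*, vol. 11, 2018.

[6] P. Nair, R. G. Gavaskar, and K. N. Chaudhury, "Fixed-point and objective convergence of plug-and-play algorithms," *IEEE Trans. Comput. Imaging*, vol. 7, 2021.

[7] R. G. Gavaskar and K. N. Chaudhury, "Plug-and-play ISTA converges with kernel denoisers," arXiv:2004.03145, 2020.

[8] C. D. Athalye, K. N. Chaudhury, and B. Kumar, "On the contractivity of plug-and-play operators," arXiv:2309.16899, 2023.

[9] A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, "Linear convergence of plug-and-play algorithms with kernel denoisers," arXiv:2505.15318, 2025.

[10] D. Banerjee and K. N. Chaudhury, "On the Schur stability of some image reconstruction operators," arXiv:2509.06715, 2025.

[11] S. Hurault, A. Leclaire, and N. Papadakis, "Gradient step denoiser for convergent plug-and-play," *Proc. ICLR*, 2022.

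[12] H. Pritchard and R. Parhi, "Plug-and-play methods provably converge even with improperly trained denoisers: Convergence by architectural design," arXiv:2609.33087, 2026.

[13] J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux, "Learning maximally monotone operators for image recovery," *SIAM J. Imaging Sci.*, vol. 14, 2021.

[14] D. Wei, P. Chen, and F. Li, "Learning pseudo-contractive denoisers for inverse problems," *Proc. ICML*, 2024.

[15] A. Sinha, A. Banerjee, T. Mukherjee, and K. N. Chaudhury, "Trainable nonexpansive denoisers for contractive image reconstruction," arXiv:2607.23347, 2026.

[16] E. K. Ryu et al., "Plug-and-play methods provably converge with properly trained denoisers," *Proc. ICML*, 2019.

[17] E. T. Reehorst and P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imaging*, vol. 5, 2019.

[18] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, pp. 379–416, 1989.

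[19] A. Grigor'yan, Yu. Netrusov, and S.-T. Yau, "Eigenvalues of elliptic operators and geometric applications," *Surveys in Differential Geometry*, vol. 9, pp. 147–217, 2004.

[20] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," *Proc. IEEE FOCS*, 2022.

[21] C. Daskalakis, S. Skoulakis, and M. Zampetakis, "The complexity of constrained min-max optimization," *Proc. ACM STOC*, 2021.

[22] P. Poláčik, "High-dimensional ω-limit sets and chaos in scalar parabolic equations," *J. Differential Equations*, vol. 119, 1995.

[23] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.
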